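# On Optimal Rational Bounds for the Bessel Function Ratio in von Mises-Fisher Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood equation for the concentration of a von Mises-Fisher distribution is governed by the ratio $R_\nu=I_{\nu+1}/I_\nu$. Hornik and Grün (2012) bounded its solution by inverting Amos-type bounds, and showed that Nåsell's rational bounds of degree two give no improvement. We determine what rational bounds of arbitrary degree $n$ can achieve. For all $\nu\ge0$, the least uniform gap between a lower and an upper bound for $R_\nu$ on $[0,\infty)$ lies between absolute constant multiples of $e^{-\pi n}$ and $H^n$, where $H=1/9.289\ldots$ is Halphen's constant. Both estimates are sharp: the gap has exact order $H^n$ for every fixed $\nu$, and its $n$-th root tends to $e^{-\pi}$ when $n\to\infty$ and $\nu/n\to\infty$. The least degree of rational bounds which improve the Amos-type bounds of Hornik and Grün everywhere is $\pi^{-1}\log\nu+O(1)$ as $\nu\to\infty$.

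*Keywords:* Halphen's constant; Modified Bessel function ratio; Rational approximation; von Mises-Fisher distribution; Zolotarev numbers.

## 1. Introduction

The von Mises-Fisher distributions on the unit sphere of $\mathbb R^d$, $d\ge2$, have densities proportional to $e^{\theta'x}$. For a sample with mean resultant length $\rho<1$, the maximum likelihood estimate of the concentration $\kappa=\|\theta\|$ solves

$$R_\nu(\hat\kappa)=\rho,\qquad R_\nu=I_{\nu+1}/I_\nu,\qquad \nu=d/2-1$$

(Schou 1978). As $R_\nu$ increases from $0$ to $1$, bounds for $R_\nu$ yield bounds for $\hat\kappa$.

Write $G_{a,b}(t)=t/(a+\sqrt{t^2+b^2})$ and $\beta_{SS}(\nu)=\sqrt{(\nu+1/2)(\nu+3/2)}$. By results of Amos (1974) and Simpson and Spector (1984),

$$G_{\nu+1/2,\nu+3/2}\le R_\nu\le\min\big(G_{\nu,\nu+2},\,G_{\nu+1/2,\beta_{SS}(\nu)}\big),\qquad \nu\ge0. \tag{1}$$

Hornik and Grün (2012) invert these inequalities and locate $\hat\kappa$ to within $3\rho/2$ in every dimension. They then turn to the rational bounds of Nåsell (1978), and prove that those with degree at most two and the correct limits at $0$ and $\infty$ cannot improve (1). This leaves open which degree is needed, and how accurate rational bounds can be.

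Sharper irrational bounds have since been given by Ruiz-Antolín and Segura (2016), Segura (2023), and Segura and Suzuki (2026), the last with relative error $O(\nu^{-3})$ for fixed $t/\nu$. Segura and Suzuki also observe that Nåsell bounds with fixed indices do not become exact in this limit. We know of no earlier determination of the optimal accuracy in terms of degree and order.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Let

$$E_n(\nu)=\min_{\deg r\le n}\ \sup_{t\ge0}|R_\nu(t)-r(t)|,$$

where $r$ is real. Adding constants shows that $2E_n(\nu)$ is the least value of $\sup(U-L)$ over rational bounds $L\le R_\nu\le U$ of degree at most $n$. Define $e_n$ in the same way as $E_n(\nu)$, with $e^{-2t}$ in place of $R_\nu(t)$. Gonchar and Rakhmanov (1989) proved that $e_n^{1/n}$ tends to Halphen's constant $H=1/9.28902\ldots$, and Aptekarev (2002) that

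$$e_n=2H^{n+1/2}(1+o(1)). \tag{2}$$

The rate $H$ persists for $u_0+u_1\exp$ with rational $u_0$ and $u_1\neq0$ (Stahl and Schmelzer 2009; see also Schmelzer 2026). In odd dimensions $R_\nu$ is a fractional linear function of $e^{-2t}$ with polynomial coefficients, so one may expect $H$ there. Even dimensions admit no such reduction, and for odd ones it degenerates as $d$ grows.

In this paper we prove that for all $\nu\ge0$ and $n\ge0$,

$$c\,\max\big(H^{n+\nu},\,e^{-\pi n}\big)\le E_n(\nu)\le C\,H^n. \tag{3}$$

Here and below, $c$ and $C$ denote positive absolute constants which may change from line to line. We also show that as $n\to\infty$, $E_n(\nu)^{1/n}$ tends to $H$ if $\nu/n\to0$, and to $e^{-\pi}=1/23.14\ldots$ if $\nu/n\to\infty$. For $\nu$ proportional to $n$ we obtain only the estimates (3) and Theorem 4, and not the exact rate. Finally, we determine the least degree of rational bounds improving (1) up to a bounded additive term as $\nu\to\infty$. The main tool is a pair of positive convolutions which turns an approximation of one order into an approximation of any higher order without raising its degree.

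## 2. Convolution Transforms

We use two classical facts (e.g., Braess 1986).

- The best approximation of degree at most $n$ to $R_\nu$ or $e^{-2t}$ on $[0,\infty]$ is unique. If its degree is $\ell$, the error alternates at $n+\ell+2$ points, and so has at least $n+\ell+1$ distinct positive zeros.
- A nonzero function $A(t)e^t+B(t)e^{-t}$, with polynomials $A,B$ of degree at most $\ell$, has at most $2\ell+1$ real zeros, counting multiplicity.

Clearly $E_n(\nu)\le1/2$. The Bessel function identities below can be found in Watson (1995).

For $\alpha>0$ let

$$f_\alpha(t)=\frac{\sqrt\pi}{\Gamma(\alpha)}\Big(\frac t2\Big)^{\alpha-1/2}I_{\alpha-1/2}(t)\quad(t>0),\qquad g_\alpha(t)=\frac{(|t|/2)^{\alpha-1/2}}{\sqrt\pi\,\Gamma(\alpha)}K_{\alpha-1/2}(|t|)\quad(t\ne0).$$

In particular, $f_1(t)=\sinh t$ and $g_1(t)=e^{-|t|}/2$. These functions have the well-known Laplace transforms

$$\int_0^\infty e^{-st}f_\alpha(t)\,dt=(s^2-1)^{-\alpha}\quad(s>1),\qquad \int_{-\infty}^\infty e^{-st}g_\alpha(t)\,dt=(1-s^2)^{-\alpha}\quad(|s|<1).$$

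Given an order $\nu\ge-1/2$, put $\alpha=\nu+3/2$, $f=f_\alpha$ and $g=g_\alpha$. For $t>0$,

$$\frac f{f'}=R_\nu,\qquad -\frac{g'}g=\frac{K_\nu}{K_{\nu+1}}=:S_\nu\in(0,1],\qquad \frac{f'}g=\frac{\pi I_\nu}{K_{\nu+1}}=:M_\nu .$$

The *forms of order $\nu$* of a pair $(P,Q)$ of real polynomials are

$$X=Qf-Pf'\quad\text{on }(0,\infty),\qquad Y=Qg-Pg'\quad\text{on }\mathbb R\setminus\{0\}.$$

**Lemma 1.** *Let $\nu\ge-1/2$ and $\deg P,\deg Q\le n$. There is a polynomial $p$ of degree at most $2n+1$ such that, with $\varphi(s)=p(s)/(1-s^2)^n$, the Laplace transforms of $X$ and $Y$ are*

$$\varphi(s)(s^2-1)^{-\alpha}\quad(s>1)\qquad\text{and}\qquad\varphi(s)(1-s^2)^{-\alpha}\quad(|s|<1).$$

*For every $\delta>0$, the functions*

$$\tilde X(t)=\int_0^tX(u)f_\delta(t-u)\,du,\qquad \tilde Y(t)=\int_{-\infty}^\infty Y(u)g_\delta(t-u)\,du \tag{4}$$

*are the forms of order $\nu+\delta$ of a single pair of polynomials of degree at most $n$.*

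*Proof.* As $f(0)=0$ and $g$ is absolutely continuous, differentiating either function multiplies its transform by $s$. Multiplication by $t$ corresponds to $-d/ds$, and in both ranges of $s$,

$$-\frac d{ds}\Big(\psi\,|s^2-1|^{-\alpha}\Big)=\Big(-\psi'+\frac{2\alpha s\,\psi}{s^2-1}\Big)|s^2-1|^{-\alpha}.$$

Starting from $\psi=1$ or $\psi=s$, $j$ such steps give a polynomial of degree at most $j+1$ divided by $(1-s^2)^j$. This proves the first assertion.

The linear map $(P,Q)\mapsto p$ is injective, because $R_\nu$ has infinitely many poles and so is not rational. Both spaces have dimension $2n+2$, so the map is bijective at every order. The pair with the same $p$ at order $\nu+\delta$ has forms whose transforms are those of (4). □

**Lemma 2.** *Let $\nu\ge-1/2$, $t>0$ and $\varepsilon\le1/2$. The following hold at $t$.*

*(a) If $Q>0$ and $|R_\nu-P/Q|\le\varepsilon$, then $Y>0$ and $|X|\le2\varepsilon M_\nu Y$.*

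*(b) If $Y>0$ and $|X|\le\varepsilon M_\nu Y$, then $Q>0$ and $|R_\nu-P/Q|\le4\varepsilon$.*

*Proof.* We have $X=f'(QR_\nu-P)$ and $M_\nu Y=f'(Q+PS_\nu)$. In (a), $P\ge-Q/2$, so $M_\nu Y\ge f'Q/2$. In (b), the identity $f'Q(1+R_\nu S_\nu)=M_\nu Y+S_\nu X$ gives $f'Q\ge M_\nu Y/4$. □

Let $m_\nu=\pi I_\nu/K_\nu$, so that $f_{\nu+1/2}=m_\nu\,g_{\nu+1/2}$ on $(0,\infty)$.

**Lemma 3.** *(a) For $\nu\ge0$, $t>0$ and $0<x\le1$,*

$$M_\nu(t)\le2e^{2t},\qquad M_\nu(t)\le Cx^{2\nu+1}e^{(x+1/x)t}.$$

*(b) For $\nu\ge1/2$, the function $e^{-2t}m_\nu(t)$ increases to $1$ on $(0,\infty)$, and*

$$m_\nu'(t)/m_\nu(t)\ge2\nu/t\ge1/S_\nu(t)-1 .$$

*Proof.* (a) The relation $I_\nu K_{\nu+1}+I_{\nu+1}K_\nu=1/t$ gives $M_\nu\le\pi/(tK_{\nu+1}^2)$. The first estimate follows from $K_{\nu+1}\ge K_{1/2}$.

For the second, let $\theta$ maximize $(\nu+1/2)\theta-t\cosh\theta$, so that $t\sinh\theta=\nu+1/2$. Pairing $y$ with $-y$ in the integral gives

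$$K_{\nu+1}(t)=\frac12\int_{-\infty}^\infty e^{(\nu+1)(\theta+y)-t\cosh(\theta+y)}\,dy\ge e^{(\nu+1)\theta}K_0(t\cosh\theta).$$

Now $t\cosh\theta\ge1/2$, $K_0(z)\ge cz^{-1/2}e^{-z}$ for $z\ge1/2$, and $\cosh\theta\le e^\theta$. Hence

$$\sqrt t\,K_{\nu+1}(t)\ge c\,e^{(\nu+1/2)\theta-t\cosh\theta}.$$

By maximality we may replace $\theta$ by $-\log x$ on the right.

(b) Up to factors depending only on $\nu$, the functions $\sqrt t\,e^{-t}I_\nu(t)$ and $\sqrt t\,e^tK_\nu(t)$ equal

$$\int_0^{2t}e^{-y}\Big(y-\frac{y^2}{2t}\Big)^{\nu-1/2}dy\qquad\text{and}\qquad\int_0^\infty e^{-y}\Big(y+\frac{y^2}{2t}\Big)^{\nu-1/2}dy.$$

The first is increasing and the second is nonincreasing. The limit $1$ comes from the large argument asymptotics. Finally, $m_\nu'/m_\nu=R_\nu+1/S_\nu$ and $1/S_\nu=2\nu/t+K_{\nu-1}/K_\nu$, where $0<K_{\nu-1}\le K_\nu$. □

The second convolution in (4) also involves the negative axis, where the approximation error gives no direct information. The next lemma supplies what is needed there.

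**Lemma 4.** *Let $\nu\ge0$, and let $P/Q$ be the best approximation of degree at most $n$ to $R_\nu$, in lowest terms and with $Q>0$ on $[0,\infty)$. Then $Y>0$ on $\mathbb R\setminus\{0\}$.*

*Proof.* Lemma 2 gives $Y>0$ on $(0,\infty)$. Both $f$ and $g$ solve $y''=(2\nu+1)y'/t+y$, and $g$ does so on both half-lines. For solutions $y$, the linear map from $(y,y')$ to $Qy-Py'$ and its derivative has determinant $W(t)/t$, where

$$W=t\,(Q^2-P^2+PQ'-P'Q)-(2\nu+1)PQ .$$

Consequently

$$X'Y-XY'=(f'g-fg')\,W/t. \tag{5}$$

Let $\ell=\deg(P/Q)$. The quotient $X/Y$ has at least $n+\ell+1$ positive zeros. It tends to $0$ at $0$, since $|X/Y|\le M_\nu$. By Rolle's theorem and (5), $W$ has at least $n+\ell+1$ positive zeros. But $\deg W\le2\ell+1$, and $W\not\equiv0$ as $X\not\equiv0$. Hence $\ell=n$, the degree of $W$ is exactly $2n+1$, and all its zeros are positive. It follows that the negative zeros of $Y$ are simple, and that the coefficients of $t^n$ satisfy $Q_n\ne\pm P_n$.

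We now vary $\nu$. Normalize the coefficient vector of $(P,Q)$ to have unit length. By (1), $R_\nu$ depends continuously on $\nu$ in the uniform norm. If $\nu_j\to\nu$, any limit $(P^*,Q^*)$ of the corresponding pairs satisfies $|Q^*R_\nu-P^*|\le E_n(\nu)Q^*$ on $[0,\infty)$. Thus $Q^*\not\equiv0$ and $P^*/Q^*$ is the best approximation. As that has degree exactly $n$, we get $(P^*,Q^*)=(P,Q)$. So the pair is continuous in $\nu$.

The negative zeros of $Y$ are those of

$$h_\nu(t)=\frac{Q(t)-P(t)S_\nu(|t|)}{(1-t)^n}.$$

Since $K_\nu$ is log-convex in $\nu$, $S_\nu$ decreases in $\nu$. The limits $S_\nu(0+)=0$ and $S_\nu(\infty)=1$ are therefore locally uniform in $\nu\ge0$. Hence $h_\nu(t)$ is jointly continuous for $\nu\ge0$ and $-\infty\le t\le0$, with nonzero end values $(-1)^n(Q_n-P_n)$ and $Q(0)$. As its zeros are simple, their number is locally constant in $\nu$, and thus constant.

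It remains to take $\nu=1/2$. Then $f(t)=(t\cosh t-\sinh t)/2$, and $X$ extends to $\mathbb R$ as $Ae^t+Be^{-t}$ with $\deg A,\deg B\le n+1$. It has $2n+1$ positive zeros and at least a double zero at $0$. This exhausts the $2n+3$ possible zeros, so $X$ has no negative zero, and $B\not\equiv0$. By (5), $Y/X$ is strictly monotone on $(-\infty,0)$. As it tends to $0$ at $-\infty$, it does not vanish.

Thus $h_\nu$ has no zeros for any $\nu\ge0$, and $h_\nu(0)=Q(0)>0$. □

## 3. Bounds of Halphen Type

**Theorem 1.** *Let $\nu\ge0$ and $n\ge0$. Then*

$$E_n(\nu)\ge\tfrac14\,e_{n+\lceil\nu+3/2\rceil}.$$

*Proof.* Write $E=E_n(\nu)$, and let $X,Y$ be the forms of the best approximation. Choose $\delta\in[1,2)$ such that $\beta=\nu+3/2+\delta$ is an integer. Lemmas 2 and 3 give $|X(u)|\le4Ee^{2u}Y(u)$ and $f_\delta(u)\le e^{2u}g_\delta(u)$ for $u>0$. As $Y$ is positive on both half-lines, the convolutions (4) satisfy

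$$|\tilde X(t)|\le4Ee^{2t}\,\tilde Y(t),\qquad \tilde Y(t)>0\qquad(t>0).$$

The transforms of $\tilde Y$ and $(-1)^\beta\tilde X$ are the same proper rational function $\varphi(s)(1-s^2)^{-\beta}$, taken on $|s|<1$ and on $s>1$, respectively. Its only poles are at $\pm1$, and have order at most $n+\beta$. By partial fractions, there are polynomials $A,B$ of degree at most $n+\beta-1$ such that for $t>0$,

$$\tilde Y(t)=B(t)e^{-t},\qquad(-1)^\beta\tilde X(t)=B(t)e^{-t}-A(t)e^t .$$

Hence $|e^{-2t}-A/B|\le4E$ on $(0,\infty)$. Finally, $\beta-1=\lceil\nu+3/2\rceil$. □

**Theorem 2.** *If $\nu\ge1/2$ and $n\ge0$, then*

$$E_n(\nu)\le64\,e_n .$$

*If $0\le\nu<1/2$ and $n\ge1$, then $E_n(\nu)\le128\,e_{n-1}$.*

*Proof.* Let $\nu\ge1/2$. We may assume that $\varepsilon=e_n<1/128$. Let $A/B$ be the best approximation to $e^{-2t}$, in lowest terms, with $B>0$ on $[0,\infty)$ and $A(0)=1$. We first show that

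$$A(t)\ge1\quad(t\le0),\qquad|A(t)|\le e^{t}\quad(t\ge0). \tag{6}$$

By the two facts opening Section 2, $A/B$ has degree $n$ and $Ae^{2t}-B$ has $2n+1$ positive zeros. Let $D$ denote differentiation. Applying $D^{n+1}$ shows that $(D+2)^{n+1}A$ has $n$ positive zeros. Put $\hat A(y)=A(-y)$. Then $\Pi=(1-D/2)^{n+1}\hat A$ has only negative zeros, so its coefficients have one sign. Inverting the operator gives

$$\hat A^{(j)}(0)=\sum_{i=j}^nc_{i-j}\,\Pi^{(i)}(0),\qquad c_k=2^{-k}\binom{n+k}k .$$

As $0<c_0\le\dots\le c_n$ and $\hat A(0)=1$, we get $0\le\hat A^{(j)}(0)\le1$ for all $j$. This proves (6).

The forms of order $-1/2$ of the pair $(B-A,B+A)$ are

$$X=Ae^t-Be^{-t},\qquad Y=\begin{cases}Be^{-t},&t>0,\\ Ae^t,&t<0.\end{cases}$$

Thus $Y>0$, and $|X|\le\varepsilon e^{2t}Y$ for $t>0$. Apply Lemma 1 with $\delta=\nu+1/2$. By Lemma 2(b), it suffices to prove that

$$|\tilde X(t)|\le16\,\varepsilon M_\nu(t)\tilde Y(t)\qquad(t>0). \tag{7}$$

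Fix $t$ and put $\lambda=1/S_\nu(t)$, so that $m_\nu(t)=\lambda M_\nu(t)$. For $0<u<t$,

$$|X(u)|f_\delta(t-u)\le\varepsilon\,k(u)\,Y(u)g_\delta(t-u),\qquad k(u)=e^{2u}m_\nu(t-u).$$

By Lemma 3(b), $k(u)\le\lambda M_\nu(t)$. This gives (7) if $\lambda\le4$.

Suppose that $\lambda>4$. Then $m_\nu'/m_\nu\ge\lambda-1$ on $(0,t]$, so for $1/2\le u<t$,

$$k(u)\le\lambda e^{-(\lambda-3)/2}M_\nu(t)\le\tfrac52M_\nu(t).$$

These $u$ contribute at most $\frac52\varepsilon M_\nu(t)\tilde Y(t)$ to $|\tilde X(t)|$.

For $u\le1/2$, (6) gives $B(u)\le e^{1/2}/(e^{-1}-\varepsilon)\le5$, whence $|X(u)|\le10\,\varepsilon\cosh u$. Let $f$ and $g$ belong to the order $\nu$, so that $f'=\cosh*f_\delta$ and $g=g_1*g_\delta$. The range $u\le1/2$ then contributes at most $10\,\varepsilon f'(t)=10\,\varepsilon M_\nu(t)g(t)$. Now $g_1+g_1'$ equals $e^u$ for $u<0$ and vanishes for $u>0$. Hence by (6),

$$\tilde Y(t)\ge\int_{-\infty}^0e^ug_\delta(t-u)\,du=g(t)+g'(t)=(1-1/\lambda)\,g(t)\ge\tfrac34g(t).$$

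As $5/2+40/3<16$, (7) follows.

For $\nu<1/2$ use $1/R_\nu=(2\nu+2)/t+R_{\nu+1}\ge1$. Replacing $R_{\nu+1}$ by its best approximation of degree at most $n-1$ gives $E_n(\nu)\le2E_{n-1}(\nu+1)$. □

**Corollary 1.** *For $\nu\ge0$ and $n\ge0$,*

$$cH^{n+\nu}\le E_n(\nu)\le CH^n .$$

*In particular, $E_n(\nu)$ has exact order $H^n$ for each fixed $\nu\ge0$, and so does $\sup_{\nu\ge0}E_n(\nu)$. If $n\to\infty$ and $\nu/n\to0$, then $E_n(\nu)^{1/n}\to H$.*

*Proof.* Combine Theorems 1 and 2 with (2). □

A degree of $\log(1/\varepsilon)/\log(1/H)+O(1)$ is therefore necessary and sufficient to achieve a gap of at most $\varepsilon$ in every dimension.

## 4. Bounds of Zolotarev Type

Let $Z_k$ be the infimum of $\sup_{[0,1]}|z|\big/\inf_{[-\infty,-1]}|z|$ over rational functions $z$ of degree at most $k$. The complement of these two intervals is conformally equivalent to an annulus whose radii have ratio $e^\pi$. Hence

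$$e^{-\pi k}\le Z_k\le4e^{-\pi k}, \tag{8}$$

and the infimum is attained by a real function. The lower estimate is due to Gonchar (1969). For the other statements see Beckermann and Townsend (2017, Section 3), whose intervals are Möbius equivalent to ours when $b/a=3+2\sqrt2$.

**Theorem 3.** *Let $\nu\ge0$ and $n\ge0$. Then*

$$E_n(\nu)\ge c\,e^{-\pi n}.$$

*Proof.* Let $E=E_n(\nu)$, and let $X$, $Y$ and $\varphi$ belong to the best approximation. For $0<x<1$, Lemmas 2, 3 and 4 give

$$\int_0^\infty|X(t)|e^{-t/x}\,dt\le CEx^{2\nu+1}\int_{-\infty}^\infty Y(t)e^{xt}\,dt .$$

Since $2\alpha=2\nu+3$, Lemma 1 turns this into $x^2|\varphi(1/x)|\le CE\,\varphi(-x)$, where $\varphi(-x)>0$. The function

$$z(x)=\frac{x^2\varphi(1/x)}{\varphi(-x)}=(-1)^n\,\frac{x^{2n+2}p(1/x)}{p(-x)}$$

has degree at most $2n+2$ and satisfies $z(-1/x)=1/z(x)$. Thus $|z|\le CE$ on $[0,1]$ and $|z|\ge1/(CE)$ on $[-\infty,-1]$. By (8), $(CE)^2\ge e^{-\pi(2n+2)}$. □

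Together with Corollary 1, this proves (3). For a matching construction, write

$$\mu=\nu+1,\qquad\sigma=\sqrt{t^2+\mu^2},\qquad v_\nu=t/R_\nu .$$

The Riccati equation and the recurrence for $R_\nu$ become

$$tv_\nu'=\sigma^2-(v_\nu-\mu)^2,\qquad v_\nu=2\mu+t^2/v_{\nu+1}. \tag{9}$$

For $\nu\ge0$, each of the three functions $t/G_{a,b}$ arising in (1) lies between $\mu+\sigma-1$ and $\mu+\sigma$. Hence

$$\max(2\mu,\ \mu+\sigma-1)\le v_\nu\le\mu+\sigma . \tag{10}$$

As is customary for such ratios (cf. Ruiz-Antolín and Segura 2016), we use a comparison principle. If $y$ is bounded near $0$ and $ty'+hy\ge0$ on $(0,\infty)$, with $h$ continuous and $\inf h>0$, then $y\ge0$. Indeed, $y(t)\exp\int_1^th(u)\,du/u$ is nondecreasing and tends to $0$ at $0$.

The following lemma combines Debye's expansion (e.g., Olver 1974) with Zolotarev's method for approximating square roots.

**Lemma 5.** *Let $n,k\ge1$ and $\mu\ge10k$. There is a real rational function $\tilde v$ of degree at most $n+6k+6$ such that for $t\ge0$,*

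$$|\tilde v-v_\nu|\le\sigma\Big((20k/\sigma)^{k+1}+20\,e^{-\pi n}(\mu/\sigma)^5\Big).$$

*Proof.* Put $w=v_\nu-\mu$ and $q=t^2/\sigma^2\in[0,1)$. By (10), $w\ge\max(1,\sigma-1)\ge\sigma/2$. For a polynomial $a$,

$$t\frac d{dt}\big(a(q)\sigma^{1-j}\big)=(T_ja)(q)\,\sigma^{1-j},\qquad T_ja=2q(1-q)a'+(1-j)qa .$$

Define $a_0=1$ and

$$2a_j=-T_{j-1}a_{j-1}-\sum_{i=1}^{j-1}a_ia_{j-i}\qquad(j\ge1).$$

Then $\deg a_j\le j$. Let $\|a\|$ be the sum of the absolute values of the coefficients of $a$. We have $\|T_0a_0\|=1$, and $\|T_ja_j\|\le5j\|a_j\|$ for $j\ge1$. Since $\sum_{i=1}^{j-1}i!\,(j-i)!\le j!$, induction gives $\|a_j\|\le5^jj!$.

Let $w_k=\sum_{j=0}^ka_j(q)\sigma^{1-j}$ and $\tau=5k/\sigma\le1/2$. Then $|a_j(q)|\sigma^{-j}\le\tau^j$ for $j\le k$, so $w_k\ge0$. By (9) and the recursion, the difference $e=w_k-w$ satisfies

$$te'+(w+w_k)e=\sigma^{1-k}T_ka_k+\sum_{\substack{i,j\le k\\ i+j>k}}a_ia_j\sigma^{2-i-j}.$$

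The right side has absolute value at most $(2k+1)\sigma^2\tau^{k+1}$. The function $y=5(k+1)\sigma\tau^{k+1}$ is a constant multiple of $\sigma^{-k}$, so

$$ty'+(w+w_k)y\ge(\sigma/2-k)y\ge(2k+2)\sigma^2\tau^{k+1}.$$

The comparison principle, applied to $y\pm e$, gives

$$|w_k-w|\le y\le\sigma(20k/\sigma)^{k+1}.$$

Separating even and odd $j$, write $w_k=\sigma V_0+V_1$. Here $V_0$ and $V_1$ are rational in $t$ of degree at most $3k$, and $|V_0|\le2$.

It remains to replace $\sigma$. Substitute $t=2\mu x/(1-x^2)$ with $0\le x<1$, so that $\sigma=\mu(1+x^2)/(1-x^2)$. Let $z$ be a real extremal function for $Z_n$, and put

$$\zeta(x)=\Big(\frac{x(1-x)}{1+x}\Big)^5\frac{z(x)}{z(-1/x)},\qquad\tilde\sigma=\sigma\,\frac{1+\zeta}{1-\zeta}.$$

The involution $x\mapsto-1/x$ fixes $t$, changes the sign of $\sigma$, and inverts $\zeta$. It therefore fixes $\tilde\sigma$, which has degree at most $2n+12$ in $x$. Hence $\tilde\sigma$ is rational in $t$, of degree at most $n+6$.

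As $(1-x)/(1+x)\le\mu/\sigma$, (8) gives $|\zeta|\le4e^{-\pi n}(\mu/\sigma)^5<1/5$. Thus

$$|\tilde\sigma-\sigma|\le10\,e^{-\pi n}\sigma(\mu/\sigma)^5 ,$$

and $\tilde v=\mu+\tilde\sigma V_0+V_1$ has the required properties. □

**Theorem 4.** *Let $\nu\ge0$ and $n,k\ge1$. Then*

$$E_{n+6k+7}(\nu)\le40\,e^{-\pi n}+2\Big(\frac{20k}{\nu+1}\Big)^{k+1}.$$

*Proof.* Denote the right side by $2\varepsilon$. We may assume that $\varepsilon<1/2$, and then $\mu>20k$. By Lemma 5 and (10), $|\tilde v-v_\nu|\le\varepsilon\sigma\le\varepsilon v_\nu$. Hence $|t/\tilde v-R_\nu|\le2\varepsilon$. □

**Corollary 2.** *(a) The quantity $\inf_{\nu\ge0}E_n(\nu)$ has exact order $e^{-\pi n}$.*

*(b) If $n\to\infty$ and $\nu/n\to\infty$, then $E_n(\nu)^{1/n}\to e^{-\pi}$.*

*(c) For fixed $j>0$, the least degree of rational bounds for $R_\nu$ with uniform gap at most $\nu^{-j}$ is $(j/\pi)\log\nu+O(1)$ as $\nu\to\infty$.*

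*Proof.* Theorem 3 gives all lower estimates. For the upper ones use Theorem 4. In (a), take $k=1$ and let $\nu\to\infty$. In (b), take $k=\lceil\eta n\rceil$ with $0<\eta<1/6$. This gives $\limsup E_n(\nu)^{1/n}\le e^{-\pi(1-6\eta)}$, and we let $\eta\to0$. In (c), take $k=\lceil j\rceil$. □

## 5. Comparison with Amos-Type Bounds

**Theorem 5.** *(a) For $\nu\ge0$, every real rational function lying between the lower and upper bounds in (1) on $(0,\infty)$ has degree at least $\pi^{-1}\log(\nu+1)-C$.*

*(b) For all sufficiently large $\nu$, there are real rational functions $L$ and $U$ of degree at most $\pi^{-1}\log(\nu+1)+C$ such that on $(0,\infty)$,*

$$G_{\nu+1/2,\nu+3/2}<L\le R_\nu\le U<\min\big(G_{\nu,\nu+2},\,G_{\nu+1/2,\beta_{SS}(\nu)}\big).$$

*Proof.* (a) The bounds in (1) differ by at most

$$\frac t{\mu+\sigma-1}-\frac t{\mu+\sigma}\le\frac1{2\mu}.$$

A function of degree $n$ between them thus forces $ce^{-\pi n}\le1/(2\mu)$, by Theorem 3.

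(b) We first measure the room left by (1). Let $v_*=a+s$, with $s=\sqrt{t^2+b^2}$, be any of the three functions $t/G_{a,b}$. By (9), $e=v_*-v_\nu$ satisfies

$$te'+(v_*+v_\nu-2\mu)e=(2a-2\mu+1)s+a^2+b^2-2\mu a-b^2/s .$$

For $(a,b)=(\mu-\frac12,\mu+\frac12)$, $(\mu-1,\mu+1)$ and $(\mu-\frac12,\sqrt{\mu^2-1/4})$, the right side equals

$$\frac{bt^2}{s(s+b)},\qquad-\frac{t^4}{s(s+b)^2},\qquad-\frac{b^2}s,$$

respectively. By (1), $e$ has the same sign where it is nonzero. Put $\omega=\mu t/\sigma^2$. As $b/\mu$ and $s/\sigma$ lie in $[1/2,2]$, all three expressions have absolute value at least $c\sigma\omega^4$. Since $v_*+v_\nu-2\mu\le2\sigma$, we obtain

$$t|e|'+2\sigma|e|\ge c\sigma\omega^4 .$$

On the other hand, $t\omega'\le\omega$ gives $t(\omega^4)'+2\sigma\omega^4\le6\sigma\omega^4$. By the comparison principle, there is an absolute constant $\gamma\in(0,1)$ such that in all three cases,

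$$|v_*-v_\nu|\ge3\gamma\omega^4. \tag{11}$$

Now apply Lemma 5 at order $\nu+2$ with $k=4$. It yields an approximation to $v_{\nu+2}$ of degree at most $n+30$, with error at most $\Delta\,(\mu/\sigma)^4$, where

$$\Delta=C(\mu^{-4}+\mu e^{-\pi n}).$$

For large $\nu$, some $n\le\pi^{-1}\log\mu+C$ makes $\Delta\le\gamma/4$.

Insert this approximation into the recurrence in (9), and apply the recurrence twice. We have $v_{\nu+1},v_{\nu+2}\ge\sigma$, and the errors stay below $1/2\le\sigma/2$. Each step therefore multiplies the error bound by at most $2t^2/\sigma^2$, and it raises the degree by at most two. The result $\tilde v$ satisfies

$$|\tilde v-v_\nu|\le4\Delta\omega^4\le\gamma\omega^4.$$

The rational functions $\tilde v\pm\gamma\omega^4$ enclose $v_\nu$ and differ from it by at most $2\gamma\omega^4$. By (11), the functions $L=t/(\tilde v+\gamma\omega^4)$ and $U=t/(\tilde v-\gamma\omega^4)$ satisfy the stated inequalities. Their degrees are at most $n+43$. □

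We conclude with the consequences for the likelihood equation.

**Corollary 3.** *(a) Let $L$ and $U$ be as in Theorem 5(b), and let $0<\rho<1$. The equations $L(t_L)=\rho$ and $U(t_U)=\rho$ have positive solutions, and any such solutions satisfy*

$$\max\Big(G^{-1}_{\nu,\nu+2}(\rho),\,G^{-1}_{\nu+1/2,\beta_{SS}(\nu)}(\rho)\Big)<t_U\le R_\nu^{-1}(\rho)\le t_L<G^{-1}_{\nu+1/2,\nu+3/2}(\rho).$$

*(b) Let $\nu\ge0$, and let $r$ be a real rational function of degree at most $n$ mapping $[0,\infty)$ into $[0,1)$. If $|t-R_\nu^{-1}(\rho)|\le\Delta$ whenever $t\ge0$ and $r(t)=\rho$, then*

$$\Delta\ge2(\nu+1)E_n(\nu)\ge c\,(\nu+1)\,e^{-\pi n}.$$

*Proof.* Part (a) holds because $R_\nu$ and the Amos-type bounds increase strictly from $0$ to $1$. For (b), (9) and (10) show that $v_\nu'\ge0$, whence $R_\nu'\le1/v_\nu\le1/(2\mu)$. Thus

$$|R_\nu(t)-r(t)|=\big|R_\nu(t)-R_\nu\big(R_\nu^{-1}(r(t))\big)\big|\le\Delta/(2\mu),$$

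and Theorem 3 applies. □

A rational surrogate for $R_\nu$ with values in $[0,1)$ thus needs degree at least $\pi^{-1}\log d-O(1)$ to reproduce the dimension-free error bound of Hornik and Grün (2012). For large $d$, degree $\pi^{-1}\log d+O(1)$ suffices to improve their bounds at every $0<\rho<1$.
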